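# Inner Product Spaces for Logistic and Hidden Variable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify Bayesian networks by the smallest dimension of an inner product space in which all their decisions are linear. The logistic autoregressive network on $n$ nodes requires dimension at least $2^{2n/5-O(1)}$, which settles an open problem of Nakamura, Schmitt, Schmitt, and Simon. A single logistic node with $n$ parents, or a single binary hidden variable with $n$ children, already requires dimension $2^{\Omega(\sqrt n)}$. For networks whose hidden variables are roots, and for networks whose variables all have at least three states, one graphical parameter determines whether the dimension is quasi-polynomial. The main tool is a lower bound of $2^{\Omega(\sqrt n)}$ for intersections of two halfspaces on the Boolean cube. The best previous bound known to us for that class is $n^{\Omega(\log n)}$.

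## 1 Introduction

A statistical model induces a set of classifiers. Given two of its distributions, one labels each observation by the distribution under which it is more likely. The *Euclidean dimension* of the model is the least number of features, fixed in advance, in which every such classifier is linear. It is the size of the smallest feature space with which a kernel method can reproduce the decisions of the model.

Nakamura, Schmitt, Schmitt, and Simon (2005) determined this dimension within a factor of two for fully observed binary Bayesian networks with explicit tables, where it is comparable to the number of parameters. Yang and Wu (2009) and Varando, Bielza, and Larrañaga (2015) studied such networks further. For the logistic autoregressive network, Nakamura et al. proved a lower bound of $\Omega(n^2)$, and they obtained an exponential bound only after modifying the network. They left the unmodified network open, along with networks that have hidden or continuous variables.

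We organize these questions by the geometric view of Geiger and Meek (1998), who sort graphical models into linear, curved, and stratified exponential families. A linear family supplies its own features, namely its sufficient statistics. Any other model can borrow the features of a linear family that contains it, but that family may be very large. Our results show that, for the networks considered here, no other choice of features does much better.

The obstruction resembles a second theme of their work, the difference between a semi-algebraic set and the smallest variety containing it. A logistic node or a hidden variable produces decision regions that approach a quadrant in two linear functions of the data. The boundary of a quadrant consists of two half-lines, while every variety containing it includes both full lines. We show that averaging turns an arbitrary feature map into a smooth function on the plane, which is subject to the same obstruction as a polynomial.

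This argument gives a lower bound for intersections of two halfspaces. Against low-degree polynomial features, such bounds go back to Minsky and Papert (1969) and were made optimal by Sherstov (2013). Against arbitrary features, the closest result is the bound $n^{\Omega(\log n)}$ of Bun, Mande, and Thaler (2019). We obtain $2^{\Omega(\sqrt n)}$.

We then treat logistic networks, which are curved families, and networks with hidden variables, which are stratified families. We close with consequences for kernel methods and the cases that remain open.

## 2 Linear Exponential Families

This section contains background. We define the Euclidean dimension, bound it from above using linear families, and recall the theorem on which our lower bounds rest.

### 2.1 Definition of Euclidean dimension

A *concept* on a set $X$ is a function $X\to\{-1,+1\}$. The *Euclidean dimension* $\operatorname{Edim}(\mathcal C)$ of a class of concepts is the least $r$ for which there are vectors $u_x,v_c\in\mathbb R^r$ satisfying

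$$c(x)=+1\iff\langle u_x,v_c\rangle\ge0\qquad(x\in X,\ c\in\mathcal C).$$

It does not increase when we pass to a subclass or to a subset of $X$.

Two positive densities $P,Q$ define the concept that is $+1$ exactly where $P(x)\ge Q(x)$. The Euclidean dimension of a model is that of the class of all such concepts with $P$ and $Q$ in the model. When a network has hidden variables, $P$ and $Q$ are marginals over the observed variables.

All constants implied by $O$ and $\Omega$ are absolute. Every discrete variable has at least two states.

### 2.2 Upper bounds

**Proposition 1** *If the log densities of a model lie in a linear space of functions of dimension $h$, then its Euclidean dimension is at most $h$.*

**Proof:** Fix a basis of the space. Let $u_x$ list the values of the basis functions at $x$, and let $v_c$ list the coordinates of $\log P-\log Q$. □

### 2.3 Balanced embeddings

**Theorem 1 (Forster, 2002)** *Let $(u_x)_{x\in X}$ be a finite collection of at least $r$ vectors in $\mathbb R^r$, any $r$ of which are linearly independent. There is an invertible matrix $B$ such that the unit vectors $\tilde u_x=Bu_x/\|Bu_x\|$ satisfy $\frac1{|X|}\sum_x\tilde u_x\tilde u_x^{T}=\frac1rI$.*

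We use this theorem through the following standard consequence.

**Lemma 1** *Let $X$ be finite. There are unit vectors $u_x,v_c$ such that $c(x)\langle u_x,v_c\rangle>0$ for all $x$ and $c$, and such that for every $c\in\mathcal C$,*

$$\frac1{|X|}\sum_x|\langle u_x,v_c\rangle|\ge\frac1{\operatorname{Edim}(\mathcal C)+1}.$$

**Proof:** Take an optimal embedding. Append a coordinate $1$ to each $u_x$ and a small positive coordinate to each $v_c$. All inner products are now nonzero and have the correct sign.

Let $r$ be the least dimension of an embedding with this property. Then $r\le\operatorname{Edim}(\mathcal C)+1$ and $r\le|X|$. A small perturbation makes Theorem 1 applicable. Replace $u_x$ and $v_c$ by the normalizations of $Bu_x$ and $B^{-T}v_c$. The signs are unchanged, and the average of $\langle u_x,v_c\rangle^2$ is $1/r$. The claim follows because $|\langle u_x,v_c\rangle|\le1$. □

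## 3 Semi-algebraic Decision Regions

For nonzero reals $a,b$, let $\chi(a,b)=+1$ if both are positive and $\chi(a,b)=-1$ otherwise. In this section we bound the Euclidean dimension of concepts of the form $\chi(f,f')$ with $f$ and $f'$ affine.

As in Razborov and Sherstov (2010), the aim is to show that any unit vectors with the correct signs have small inner products on average. We first show that polynomials cannot follow the signs of $\chi$. We then show that averaged inner products are smooth, and we combine the two facts through Taylor's theorem.

### 3.1 Polynomials and the quadrant

The next lemma finds a point at which one monomial outweighs all the others. Its counting step is the idea of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987).

**Lemma 2** *Let $p(a,b)=\sum_{0\le i,j<N}c_{ij}a^ib^j$ and $\rho=16^{-(4N+4)}$. There are reals $a,b$ with $\rho^4\le|a|,|b|\le\rho^3$ such that*

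$$\chi(a,b)\,p(a,b)\le-\tfrac13\max_{i,j}|c_{ij}a^ib^j|.$$

**Proof:** Assume $p\ne0$ and put $S=4N+4$. Label each point $(s,t)$ of the grid $\{3S,\dots,4S\}^2$ by the lexicographically first pair $(i,j)$ that maximizes $|c_{ij}|16^{-is-jt}$.

Suppose $(s,t)$ and $(s+1,t)$ have labels $(i,j)$ and $(i',j')$. Multiplying the two inequalities that express their maximality gives $i'\le i$. If $i'=i$ then $j'=j$, since each is the least maximizer of $|c_{ij}|16^{-jt}$ for this $i$. Thus the label changes fewer than $N$ times along a line with $t$ fixed. The same argument applies with $s$ fixed.

There are $2(S+1)$ lines, so fewer than $4N(S+1)$ points have a neighbor with a different label. Since $(S-1)^2>4N(S+1)$, some interior point $(s,t)$ shares its label $(i_0,j_0)$ with all four neighbors.

Consider the four points $(a,b)=(\pm16^{-s},\pm16^{-t})$, and let $M=|c_{i_0j_0}a^{i_0}b^{j_0}|$. Maximality at the four neighbors gives

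$$|c_{ij}a^ib^j|\le M\,16^{-\max(|i-i_0|,\,|j-j_0|)}.$$

The absolute values of the other monomials therefore sum to at most $M\sum_{l\ge1}8l\,16^{-l}=\frac{128}{225}M<\frac23M$.

The signs of the leading monomial at the four points have product $+1$, while the four values of $\chi$ have product $-1$. They disagree at one of the points, and that point satisfies the claim. □

### 3.2 Averaged inner products

Fix $k\ge1$, and put $d=4k+4$ and $I=[-\frac12,\frac12]^d$. Let $x,x',w,w'$ be independent and uniform on $I$. Let $u$ and $v$ be measurable maps from $I\times I$ to the unit sphere of a Euclidean space, and put

$$A=\langle u(x,x'),v(w,w')\rangle.$$

Define a signed measure on the plane by

$$\mu(E)=\mathbb E\big[A\cdot\mathbf 1\{(x\cdot w,\ x'\cdot w')\in E\}\big].$$

The following lemma rests on a continuous form of Lindsey's lemma for Hadamard matrices. It assumes no smoothness of $u$ or $v$.

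**Lemma 3** *The measure $\mu$ has a density $g$ that is $2k$ times continuously differentiable, with*

$$|\partial_a^i\partial_b^jg|\le16(2\pi)^{i+j}\qquad(i+j\le2k).$$

*Moreover, $x\cdot w$ has a density bounded by $4$.*

**Proof:** Let $T_\tau$ be the operator on $L^2(I)$ with kernel $e^{-2\pi\mathrm i\,\tau x\cdot w}$. Its norm is at most $1$, because $I$ has volume $1$. Also $T_\tau f(x)=\hat f(\tau x)$, so Plancherel's theorem bounds its norm by $|\tau|^{-d/2}$. Hence

$$\|T_\tau\|\le\kappa(\tau):=\min(1,|\tau|^{-d/2}).$$

Write $u_l,v_l$ for the coordinates of $u,v$. The Fourier transform of $\mu$ satisfies

$$|\hat\mu(\tau,\tau')|=\Big|\sum_l\int u_l\,(T_\tau\otimes T_{\tau'})v_l\Big|\le\kappa(\tau)\kappa(\tau')\sum_l\|u_l\|_2\|v_l\|_2\le\kappa(\tau)\kappa(\tau').$$

The last step is the Cauchy–Schwarz inequality. For $0\le i\le2k=d/2-2$,

$$\int|\tau|^i\kappa(\tau)\,d\tau=\frac2{i+1}+\frac2{d/2-i-1}\le4.$$

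Fourier inversion and differentiation under the integral give the first claim. The Fourier transform of the law of $x\cdot w$ is $\int_I T_\tau1$, which is bounded by $\kappa(\tau)$. This gives the second claim. □

### 3.3 Intersections of two halfspaces

Divide $[-\frac12,\frac12]$ into $2^{200k}$ equal intervals, and let $\Gamma$ be the set of their midpoints.

**Theorem 2** *Let $\mathcal C$ be a class of concepts on $\Gamma^d\times\Gamma^d$. Suppose that for every $(w,w')\in\Gamma^d\times\Gamma^d$ it contains a concept that equals $\chi(x\cdot w,\,x'\cdot w')$ at every $(x,x')$ where both products are nonzero. Then $\operatorname{Edim}(\mathcal C)\ge2^{\Omega(k)}$.*

**Proof:** Take the unit vectors of Lemma 1 and extend them to maps $u,v$ on $I\times I$ by rounding each coordinate to $\Gamma$. Define $A$ and $g$ as in Section 3.2. Then

$$\mathbb E|A|\ge\frac1{\operatorname{Edim}(\mathcal C)+1}.\qquad(1)$$

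Put $\rho=16^{-(8k+4)}$ and $\delta=\rho^4/2=2^{-128k-65}$. Rounding changes $x\cdot w$ by at most $d\,2^{-200k-1}\le\delta$. Thus $A$ has sign $\chi(x\cdot w,x'\cdot w')$ whenever both products exceed $\delta$ in absolute value. Since $g$ is continuous,

$$\chi(a,b)\,g(a,b)\ge0\qquad(|a|,|b|>\delta).\qquad(2)$$

Let $c_{ij}$ be the Taylor coefficients of $g$ at the origin, and let $p_N=\sum_{i+j<N}c_{ij}a^ib^j$. By Lemma 3 and Taylor's theorem,

$$|g(a,b)-p_N(a,b)|\le\frac{16\,\big(2\pi(|a|+|b|)\big)^N}{N!}\qquad(N\le2k).\qquad(3)$$

We first show that the coefficients of low order are tiny. Apply Lemma 2 to $p_{2k}$. At the resulting point $(a,b)$, Eqs. (2) and (3) give

$$\max_{i+j<2k}|c_{ij}a^ib^j|\le48\,(4\pi\rho^3)^{2k}.$$

For $i+j<k$ we have $|a^ib^j|\ge\rho^{4k}$, and therefore $|c_{ij}|\le48(4\pi\rho)^{2k}$.

Next we bound $g$ on the square $|a|,|b|\le k/100$. Since $(4\pi\rho)^2k\le2^{-60}$, on this square

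$$|p_k|\le48k^2(4\pi\rho)^{2k}k^k\le2^{-k}.$$

Eq. (3) with $N=k$, together with $k!\ge(k/e)^k$, gives

$$|g-p_k|\le16(2\pi e/50)^k\le16\cdot2^{-k}.$$

Hence $|g|\le17\cdot2^{-k}$ on the square.

Finally we split $\mathbb E|A|$ according to the position of $(x\cdot w,\,x'\cdot w')$, using $|A|\le1$.

- One of the products lies in $[-\delta,\delta]$ with probability at most $16\delta$, by Lemma 3.
- Each product is a sum of $d\le8k$ independent centered terms in $[-\frac14,\frac14]$. By Hoeffding's inequality, the pair leaves the square with probability at most $4e^{-k/10^4}$.
- The rest of the square consists of four regions, on each of which $A$ has constant sign. Their contribution equals the integral of $|g|$ over them.

It follows that

$$\mathbb E|A|\le16\delta+4e^{-k/10^4}+17(k/50)^2\,2^{-k}=2^{-\Omega(k)}.$$

Eq. (1) completes the proof. □

Let $\mathcal I_m$ be the class of concepts $\chi(f,f')$ on the $m$-dimensional Boolean cube, where $f$ and $f'$ are affine and vanish nowhere on the cube. It makes no difference whether the cube is written as $\{0,1\}^m$ or $\{-1,+1\}^m$.

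**Theorem 3** $\operatorname{Edim}(\mathcal I_m)\ge2^{\Omega(\sqrt m)}$.

**Proof:** Take the largest $k$ with $1600k(k+1)\le m$. An element of $\Gamma$ is an affine function of $200k$ binary digits. A point $(x,x')$ is therefore encoded by $400kd\le m$ digits, and $x\cdot w$ and $x'\cdot w'$ are affine in these digits. Adding a small constant removes their zeros without changing any other sign. Now apply Theorem 2. □

## 4 Curved Exponential Families

Let $\sigma(z)=1/(1+e^{-z})$. A *logistic network* has variables in $\{0,1\}$ and local distributions

$$P(x_i=1\mid\text{parents})=\sigma\Big(b_i+\sum_{j\in\operatorname{pa}(i)}w_{ij}x_j\Big).$$

These are networks with explicit local constraints in the sense of Geiger and Meek (1998), and hence curved exponential families. We consider first the complete graph and then arbitrary graphs.

### 4.1 The logistic autoregressive network

The *logistic autoregressive network* has $\operatorname{pa}(i)=\{1,\dots,i-1\}$. We require all biases $b_i$ to be zero, which only strengthens a lower bound.

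Nakamura et al. (2005) handled their modified network by embedding parity functions in it. We follow that plan and observe that no modification is needed, because the log-likelihood of a logistic node approximates a hinge function.

**Theorem 4** *The Euclidean dimension of the logistic autoregressive network on $n\ge7$ nodes lies between $2^{2n/5-3}-1$ and $2^n$.*

**Proof:** The upper bound follows from Proposition 1.

Let $q=\lfloor(n-2)/5\rfloor$. Restrict attention to the points where $(x_2,\dots,x_{4q+1})=\xi$ is arbitrary and all other variables equal $1$. Since $x_1=1$, each later node can apply $\sigma$ to any affine function of $\xi$. There are at least $q+1$ such nodes.

Write $z^-=\min(z,0)$, so that $\lambda^{-1}\log\sigma(\lambda z)\to z^-$ as $\lambda\to\infty$. Given affine functions $f_0,\dots,f_q$ and $f'_0,\dots,f'_q$, let $q+1$ of the later nodes use $\lambda f_i$ under $P$ and $\lambda f'_i$ under $Q$. Set all other weights to zero. Then

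$$\lambda^{-1}\log\frac{P}{Q}\ \longrightarrow\ \sum_{i=0}^q\big(f_i(\xi)^--f'_i(\xi)^-\big).$$

For integers $0\le t\le2q$,

$$(-2t)^--(-1)^-+\sum_{i=1}^q\big((8i-4t)^--(8i-4-4t)^-\big)=1-2t+4\lfloor t/2\rfloor=(-1)^t.$$

Taking $t=a\cdot\xi$ shows that the class contains the parity $(-1)^{a\cdot\xi}$ for every $a\in\{0,1\}^{4q}$ with at most $2q$ ones. There are at least $2^{4q-1}$ such vectors $a$.

Let $r$ be the Euclidean dimension of this class of parities. By Lemma 1, each corresponding Fourier coefficient $2^{-4q}\sum_\xi(-1)^{a\cdot\xi}u_\xi$ has norm at least $1/(r+1)$. By Parseval's identity their squared norms sum to at most $1$. Hence $r+1\ge2^{2q-1/2}\ge2^{2n/5-3}$. □

### 4.2 Logistic networks on arbitrary graphs

The preceding proof uses many logistic nodes. Theorem 3 shows that one node is enough to rule out a small feature space.

**Theorem 5** *A logistic network on $n$ nodes with maximum in-degree $\Delta$ has Euclidean dimension between $2^{\Omega(\sqrt\Delta)}$ and $n2^{\Delta+1}$.*

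**Proof:** Each local factor depends on at most $\Delta+1$ variables, so Proposition 1 gives the upper bound.

Let $y$ be a node with $\Delta$ parents. Let $\xi$ consist of $\Delta-1$ of these parents, and fix all other variables at $1$. Set the weights of all nodes other than $y$ to zero.

Let $f,f'$ be affine and nowhere zero. Let $y$ equal $1$ with probability $\sigma(\lambda f'(\xi))$ under $P$ and with probability $1/2$ under $Q$. The biases of the variables in $\xi$ can contribute any linear function to $\log(P/Q)$, up to a constant. The biases of the remaining parent can contribute any constant. We can therefore arrange that

$$P/Q=e^{f(\xi)}\,\sigma(\lambda f'(\xi)).$$

For large $\lambda$ the resulting concept is $\chi(f,f')$. Thus the restricted class contains $\mathcal I_{\Delta-1}$, and Theorem 3 applies. □

## 5 Stratified Exponential Families

Discrete networks with hidden variables are stratified exponential families (Geiger and Meek, 1998). In this section their tables are unrestricted. We begin with the naive Bayes model, then locate copies of it in general networks, and end with a Gaussian analogue.

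### 5.1 The naive Bayes model

Name two states of each variable $-1$ and $+1$. We say that a network *carries a mixture of length $m$* if there are observed configurations $x(\xi)$, indexed by $\xi\in\{-1,+1\}^m$, with two properties.

1. Each coordinate of $\xi$ is the value in $x(\xi)$ of a designated observed variable.
2. For all $\theta\in\mathbb R^m$ and $\alpha\in[0,1]$, some choice of tables, with zero entries allowed, satisfies

$$P(x(\xi))=K\big(\alpha e^{\theta\cdot\xi}+(1-\alpha)e^{-\theta\cdot\xi}\big)\qquad(4)$$

for all $\xi$, where $K>0$ does not depend on $\xi$.

**Lemma 4** *A network that carries a mixture of length $m$ has Euclidean dimension $2^{\Omega(\sqrt m)}$.*

**Proof:** Fix $\xi_m=+1$. Let $f,f'$ be affine and nowhere zero on the remaining cube. Their constant terms can be absorbed in $\alpha$ and $K$, so Eq. (4) provides

$$P=Ke^{\lambda(f+f')},\qquad Q=K'\big(e^{\lambda(f-f')}+e^{\lambda(f'-f)}\big).$$

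Either constant can be reduced by any factor. To do so, multiply by that factor all probabilities of $+1$ in the table of the variable designated for $\xi_m$, and give the excess to $-1$. We may thus assume $K=K'$, and then

$$Q/P=e^{-2\lambda f}+e^{-2\lambda f'}.$$

For large $\lambda$ this ratio is below $1$ where $f$ and $f'$ are both positive, and above $1$ elsewhere. These finitely many strict inequalities survive a small perturbation that makes all table entries positive. The restricted class therefore contains $\mathcal I_{m-1}$, and Theorem 3 applies. □

**Theorem 6** *The naive Bayes model with one binary hidden root and $n$ binary children has Euclidean dimension $2^{\Omega(\sqrt n)}$.*

**Proof:** Let the root $H$ equal $+1$ with probability $\alpha$, and put $P(\xi_i\mid H)=e^{\theta_iH\xi_i}/(2\cosh\theta_i)$. This gives Eq. (4) with $m=n$. □

### 5.2 General networks

Delete the hidden variables that have no observed descendant, since they do not affect the model. A *family* is a variable together with its parents. Link two families if they share a hidden variable, and call each connected component a *cluster*.

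The *scope* of a cluster is the set of observed variables in its families. The *width* $\beta$ of the network is the size of the largest scope. When the hidden variables are roots, the scopes are the c-components of Tian and Pearl (2002) together with their observed parents.

**Theorem 7** *Consider a network of width $\beta$ with $n$ observed variables, each having at most $q$ states. Suppose that either (i) every variable has at least three states, or (ii) every hidden variable is a root. Then its Euclidean dimension lies between $2^{\Omega(\sqrt\beta)}$ and $nq^\beta$.*

**Proof:** Summing out the hidden variables leaves one factor for each cluster, and that factor depends only on the scope. Every cluster contains the family of an observed variable, so there are at most $n$ clusters. Proposition 1 gives the upper bound.

For the lower bound assume $\beta\ge2$. By Lemma 4 it suffices to find a mixture of length at least $\beta/13$.

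Fix a cluster with scope of size $\beta$. Let $D$ be the set of observed variables whose own families are in the cluster, and let $W$ be the rest of the scope. Variables whose families lie outside the cluster will ignore their parents and be uniform on $\{-1,+1\}$. Observed variables that do not carry a coordinate of $\xi$ will equal $+1$ in $x(\xi)$.

If $|D|=1$ and all of $W$ are parents of its single member, take $\xi$ to be the values of $W$. The table of that member realizes Eq. (4) directly, with $m=\beta-1$. This covers clusters without hidden variables, and also the case $|D|=1$ under (ii).

*Case (i).* Call a third state of each variable $0$, and let $\xi$ be the values of the whole scope. Write $\theta\cdot\xi=\sum_F\ell_F$, where $F$ ranges over the families of the cluster and each term $\theta_i\xi_i$ is assigned to one family containing its variable.

If all variables of $F$ lie in $\{-1,+1\}$ and all its hidden variables equal the same value $H$, let the corresponding table entry be $\frac12e^{H\ell_F-\|\theta\|_1}$. In one chosen family, multiply this entry by $\alpha$ when $H=+1$ and by $1-\alpha$ when $H=-1$. In every row of every table, give all remaining probability to state $0$.

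A hidden variable in state $0$ forces its children into state $0$. This eventually reaches an observed variable of the scope, which is incompatible with $x(\xi)$. Since the cluster is connected, only the two assignments in which all its hidden variables agree contribute. They give Eq. (4) with $m=\beta$.

*Case (ii), with $|D|\ge2$.* The bipartite graph between $D$ and its hidden parents is connected. Take a spanning tree and delete its hidden leaves, obtaining a tree $T$. Its $L$ leaves are observed, and it has at least $|D|$ edges.

A *segment* is a path $h',y,h,y',h''$ in $T$ whose three inner vertices have degree two, with $y,y'$ observed. The tree splits into at most $2L$ paths whose inner vertices have degree two. Such a path with $l$ edges contains at least $\lfloor(l-1)/4\rfloor\ge l/4-1$ edge-disjoint segments. We can therefore choose $J\ge|D|/4-2L$ edge-disjoint segments, and

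$$\beta=|W|+|D|\le|W|+8L+4J.$$

It remains to construct mixtures of each of the lengths $|W|$, $L$, and $J$.

Unless stated otherwise, a variable in $D$ is a *checker*: it equals $+1$ exactly when its neighbors in $T$ agree. The hidden variables of $T$ are uniform on $\{-1,+1\}$, except for one that equals $+1$ with probability $\alpha$. We choose this one so that it is not the middle of a chosen segment.

- *Length $|W|$.* Let $\xi$ be the values of $W$. Write $\theta\cdot\xi=\sum_{y\in D}\ell_y$ by assigning each variable of $W$ to one of its children in $D$. When the neighbors of $y$ all equal $H$, let $y$ equal $+1$ with probability $e^{H\ell_y-\|\theta\|_1}$. Otherwise let it equal $-1$.
- *Length $L$.* Let $\xi$ be the values of the leaves. The $i$th leaf, with neighbor $h$, takes the value $\xi_i$ with probability $e^{\theta_ih\xi_i}/(2\cosh\theta_i)$.
- *Length $J$.* In the $i$th segment put $y=h'h$ and $y'=hh''$, and give $h$ the distribution $e^{\theta_ih}/(2\cosh\theta_i)$. Let both $y$ and $y'$ equal $\xi_i$ in $x(\xi)$. This observation forces $h'=h''$ and $h=h'\xi_i$.

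In each construction, observing $x(\xi)$ forces the hidden variables of $T$ to share a value $H$, except that in the third the middles of the segments equal $H\xi_i$. The assignment with value $H$ has weight proportional to $e^{H\theta\cdot\xi}$, multiplied by $\alpha$ or $1-\alpha$. This is Eq. (4). □

### 5.3 Gaussian observations

With continuous observations no binary encoding is needed, and the square root disappears.

**Theorem 8** *The naive Bayes model with one binary hidden root and $n$ Gaussian children has Euclidean dimension $2^{\Omega(n)}$.*

**Proof:** Take the largest $k$ with $2d=8k+8\le n$, and let any unused coordinates have the same distribution under $P$ and $Q$. Let $P$ be standard normal. Let $Q$ be the equal mixture of normals with identity covariance and means $(-w,0)$ and $(0,-w')$. At the point $\lambda(x,x')$,

$$Q/P=\tfrac12e^{-\lambda x\cdot w-\|w\|^2/2}+\tfrac12e^{-\lambda x'\cdot w'-\|w'\|^2/2}.$$

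The set $\Gamma$ is finite, so a single large $\lambda$ produces all the concepts required by Theorem 2. □

## 6 Kernel Methods and Open Questions

Theorems 5 and 7 give graphical tests for the existence of a small feature space. Consider a sequence of networks covered by one of these theorems, with a bounded number of states per observed variable. Its Euclidean dimension is quasi-polynomial in $n$ if and only if its in-degree, in the logistic case, or its width, in the hidden variable case, is polylogarithmic. When this holds, the sufficient statistics of an enclosing linear family already achieve such a dimension.

The number of parameters does not provide such a test. In the model of Theorem 6, $P(x)-Q(x)$ is a polynomial of degree $n+1$ in $4n+2$ parameters, so the VC dimension is $O(n\log n)$ (Goldberg and Jerrum, 1995). Yet every feature space that reproduces its decisions exactly has dimension $2^{\Omega(\sqrt n)}$.

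Theorem 2 also has a consequence for communication. Unbounded-error communication complexity equals the logarithm of the Euclidean dimension up to an additive constant (Paturi and Simon, 1986). On inputs of $N=\Theta(k^2)$ bits, each of the tests $x\cdot w>0$ and $x'\cdot w'>0$ has complexity $O(\log N)$, while their conjunction has complexity $\Omega(\sqrt N)$. Hence the class $\mathrm{UPP}^{cc}$ is not closed under intersection, which was the goal proposed by Bun, Mande, and Thaler (2019).

Three questions remain. The exponents in Theorem 4 agree up to a constant factor, but those in Theorems 5 and 7 differ quadratically, and we do not know which end is correct. Theorem 7 does not cover networks that have both binary variables and hidden variables with parents. Finally, our argument for a single logistic node uses weights of both signs, so it does not determine the dimension required by a single noisy-or node.
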